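\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}

\usepackage{bm}
\usepackage{braket}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem-non}{Theorem}

\newcommand{\bx}{\bm{x}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bkappa}{\bm{\kappa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DSE}{\ensuremath{\mathsf{DSE}}}
\newcommand{\OSE}{\ensuremath{\mathsf{OSE}}}
\newcommand{\mDSE}{\overline{\mathsf{DSE}}}
\newcommand{\mOSE}{\overline{\mathsf{OSE}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\RZ}{RZ}
\DeclareMathOperator{\RX}{RX}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Sparse hence simulable: the magic boundaries of tunable circuits, one circuit at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

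\begin{abstract}
Operator magic is widely used to mark the limit of Pauli-based classical simulation, and a recent phase diagram compares it with the dynamical stabilizer entropy (\DSE) of a tunable circuit. However, the operator stabilizer entropy (\OSE) refers to one setting of the angles and to the end of the circuit, whereas \DSE{} involves every setting and a simulation involves every intermediate time. Here we ask whether a circuit can exploit this mismatch by concentrating on a few Pauli strings that wander with the angles. We prove that it cannot when the angles are independent and uniform. For any number of qubits and arbitrary fixed gates, every Pauli weight $\Xi$ obeys the hypercontractive inequality $\E\,\Xi^{s}\le(\E\,\Xi)^{s/2}$ with $s=1+\sqrt2$. One list of $\poly(k)$ strings therefore does almost as well as the best $k$ strings chosen separately at each setting. This turns both \OSE{} boundaries of the diagram into statements about individual circuits. First, for circuits of Clifford gates, tunable rotations and $t$ $T$ gates, top-$K$ Pauli propagation with a budget of $2^t$ times a polynomial recovers all $4^N$ coefficients simultaneously, at any depth and without noise. It matches the best sparse approximation of the final operator, with no assumption on intermediate times. Second, for a Pauli observable and arbitrary fixed gates, the input-averaged \DSE{} is at most $14L$ times the mean \OSE, where $L$ is the number of rotation layers. Both the factor $L$ and the averaging over inputs are necessary.
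\end{abstract}

\maketitle

\section{Introduction}

Pauli propagation simulates a quantum circuit by expanding an observable in Pauli strings, evolving it gate by gate, and discarding small terms along the way~\cite{begusic,rudolph}. The resource usually associated with its cost is the operator stabilizer entropy (\OSE), the entropy of the squared Pauli coefficients of the evolved observable~\cite{dowling}. An extensive \OSE{} rules out an accurate sparse description~\cite{dowling,dowling2}, and a small \OSE{} guarantees that one exists~\cite{shao,wangli}. Existence is weaker than simulability, however. An algorithm has to truncate at intermediate times, and many terms that were too small to keep may later add up to a large one.

Wang, Du and Tao~\cite{wdt} recently made \OSE{} one axis of a phase diagram for tunable circuits. The other axis is the dynamical stabilizer entropy (\DSE), the entropy of the trigonometric modes of the expectation-value function, which controls the cost of their learning-based surrogate. Two lines of the diagram involve \OSE. A vertical line identifies low \OSE{} with classical simulability, and a diagonal excludes the region where \DSE{} exceeds \OSE. The first line is inherited from the literature on truncation. The second comes from maximizing the two entropies separately over all circuits with $d$ rotations, and is observed numerically on one structured family.

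To read either line as a statement about a given circuit, one must pass from a single setting of the angles to the whole family. The obstacle is that the observable could be sparse at every setting, on a support that depends on the setting and runs through exponentially many strings. This does happen if the angles are restricted to multiples of $\pi/2$. For the continuous angles of Ref.~\cite{wdt}, it leads to the following question:
\textit{Can the large Pauli coefficients of a tunable circuit wander with its angles?}

In this work, we show that they cannot. We first prove a hypercontractive inequality for each Pauli coefficient, with no dependence on the number of qubits, the number of rotations or the fixed gates. It says that a string of small average weight is so rarely heavy that a union bound over all $4^N$ strings succeeds. The heavy strings are thus confined to a short list that does not depend on the angles.

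We then establish the vertical boundary. Applied to the terms that a simulator discards, the inequality shows that they are unlikely to refocus on any string. As a result, top-$K$ propagation, the baseline simulator of Ref.~\cite{wdt}, is optimal up to a polynomial among all sparse Pauli approximations of the final operator. This holds whenever all but logarithmically many fixed gates are Clifford gates or are followed by tunable rotations. The earlier entropy bounds~\cite{shao,wangli} concern the truncation of a given operator, whereas ours covers the entire run of the algorithm.

We finally establish the diagonal boundary for each circuit. Its slope is proportional to the number of rotation layers. The excluded triangle is therefore a feature of bounded rotation depth, and deeper circuits enter it. Explicit examples show why the hypotheses of our theorems are needed.

\section{Main Result}

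\subsection{Problem setup}

We use the circuit class $\mathsf{Arc}(N,d)$ of Ref.~\cite{wdt}. A circuit $U(\bx)$ acts on $N$ qubits and interleaves $d$ tunable gates $\RZ(x_j)$ with fixed gates, which may be arbitrary unitaries unless stated otherwise. Each angle is used once, and $\E$ denotes the uniform average over $\bx\in[-\pi,\pi]^d$. We write $\|A\|_2^2=2^{-N}\Tr(A^\dagger A)$ and scale the observable so that $\|O\|_2=1$. The evolved observable has a Pauli expansion and a mode expansion,
\begin{equation}\label{eq:expansions}
O(\bx)=U(\bx)^\dagger OU(\bx)=\sum_{P}v_P(\bx)\,P=\sum_{\bomega\in\{0,\pm1\}^d}\Phi_{\bomega}(\bx)\,Q_{\bomega},
\end{equation}
where $\Phi_{\bomega}$ is the product over $j$ of $1$, $\cos x_j$ or $\sin x_j$ for $\omega_j=0$, $1$ or $-1$.

The Pauli weights $\Xi_P(\bx)=v_P(\bx)^2$ form a probability distribution, whose order-$\alpha$ R\'enyi entropy is the \OSE, $\mathfrak M^{(\alpha)}_{\rm ose}[O(\bx)]$. With $H$ the Shannon entropy, we define
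\begin{equation}\label{eq:ose}
\bar\Xi_P=\E\,\Xi_P(\bx),\qquad
\mOSE=\E\,H(\Xi(\bx)),\qquad
e_k=\E\min_{|\mathcal A|\le k}\sum_{P\notin\mathcal A}\Xi_P(\bx).
\end{equation}
Thus $e_k$ is the mean squared error of the best $k$-term approximation, chosen afresh at each setting.

An input state $\psi$ gives the function $f_\psi(\bx)=\braket{\psi|O(\bx)|\psi}$, with signal $\nu_\psi=\E f_\psi^2$ and mode distribution $2^{-\|\bomega\|_0}\braket{\psi|Q_{\bomega}|\psi}^2/\nu_\psi$. Let $\mathcal S^{(\alpha)}_\psi$ be the R\'enyi entropy of this distribution, or zero if $\nu_\psi=0$. The \DSE{} of Ref.~\cite{wdt} is $\mathcal M^{(\alpha)}=\sup_\psi\mathcal S^{(\alpha)}_\psi$.

\subsection{Family-wide sparsity from instance-wise sparsity}

The following theorem answers our question. Its formal statement and proof are in SI~\ref{si:hyper}.

\begin{theorem}[Informal]\label{thm:hyper}
For every circuit in $\mathsf{Arc}(N,d)$, every observable and every Pauli string $P$,
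\begin{equation}\label{eq:hyper}
\E\,\Xi_P(\bx)^{s}\le\bar\Xi_P^{\,s/2},\qquad s=1+\sqrt2 .
\end{equation}
Consequently $\mOSE\le H(\bar\Xi)\le7\,\mOSE$, and truncation to one fixed set of at most $k^7/\epsilon^{12}$ strings has mean squared error at most $e_k+\epsilon$.
\end{theorem}

For $s=2$, Eq.~\eqref{eq:hyper} would follow from $\Xi_P\le1$, and it would allow an operator that equals a different Pauli string at almost every setting. The content of the theorem is that $s>2$. Summing Eq.~\eqref{eq:hyper} over all strings of average weight at most $\theta$ gives at most $\theta^{s/2-1}$, however many such strings there are.

\smallskip
\noindent\textbf{Remark.} The usual hypercontractive inequalities apply to functions of low degree or to functions smoothed by noise. Neither is available here, since $v_P$ can have total degree $d$ and the evolution is unitary. The proof instead tracks the square root of the second-moment matrix of the Pauli coefficients, one rotation at a time.

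\subsection{Classical simulability in terms of \OSE}

Top-$K$ propagation evolves $O$ through the $G$ steps of the circuit at the given angles, and keeps the $K$ largest coefficients after each step. We call a fixed gate on at most two qubits \emph{screened} if it is directly followed in the circuit, on each of its qubits, by a tunable $\RZ$ and then a tunable $\RX=H\RZ H$. Many variational ans\"atze have this form. Haar-random gates can also be treated as screened, since appending the rotations does not change their distribution. The formal statement and proof of the next theorem are in SI~\ref{si:topk}.

\begin{theorem}[Informal]\label{thm:topk}
Suppose that every fixed gate is Clifford or screened, apart from $t$ $T$ gates. With $K=2^t\poly(G,1/\eta)$, the output $\tilde v$ of top-$K$ propagation satisfies
\begin{equation}\label{eq:allcoeff}
\E\max_P|v_P(\bx)-\tilde v_P(\bx)|^2\le\eta^2 .
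\end{equation}
With $K=2^t\poly(G,k,1/\epsilon)$, the $k$ largest terms of the output approximate $O(\bx)$ with mean squared error at most $e_k+\epsilon$.
\end{theorem}

Equation~\eqref{eq:allcoeff} requires no sparsity at all, and it remains valid when the simulator discards almost all of the norm. Since $e_k\le\mOSE/\log k$, the second statement gives a polynomial-time simulation at any fixed accuracy whenever $\mOSE+t=\mathcal O(\log N)$. This is the vertical boundary. It uses only the Shannon \OSE{} of the final operator, and the tunable and screened gates do not count towards $t$.

The theorem also gives meaning to a failed simulation. If the $k$ largest output terms have a large error, then so does every $k$-term approximation, including one chosen with full knowledge of the final operator.

\smallskip
\noindent\textbf{Remark.} The error in Theorem~\ref{thm:topk} is measured in $\|\cdot\|_2$. It bounds the prediction risk of Ref.~\cite{wdt} averaged over computational-basis inputs. For Clifford fixed gates and a Pauli observable, it bounds the risk for the input $\ket{0^N}$ itself.

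\subsection{Relation between \DSE{} and \OSE{} for a single circuit}

The \OSE{} weights all inputs equally, while $\mathcal M^{(1)}$ takes the worst input, however weak its signal. The direct counterpart of \OSE{} on the mode side is
\begin{equation}\label{eq:mdse}
\mDSE=H(\mathrm p_O),\qquad \mathrm p_O(\bomega)=2^{-\|\bomega\|_0}\|Q_{\bomega}\|_2^2 .
\end{equation}
The next lemma shows that this is an input-averaged \DSE.

\begin{lemma}\label{lem:meaning}
Let $O$ be traceless. For a Haar-random input $\psi$ and a uniformly random computational-basis input $z$,
\begin{equation}
\mDSE-\log9\le\frac{\E_\psi[\nu_\psi\mathcal S^{(1)}_\psi]}{\E_\psi\nu_\psi}\le\mDSE,
\qquad
\E_z[\nu_z\mathcal S^{(1)}_z]\le\mDSE .
\end{equation}
In particular, $\mDSE\le\mathcal M^{(1)}+\log9$.
\end{lemma}

The product $\nu\mathcal S^{(1)}$ is the quantity that the truncation analysis of Ref.~\cite{wdt} uses. An upper bound on $\mDSE$ therefore bounds the number of features that their surrogate needs for most basis inputs. Lemma~\ref{lem:meaning} and the following theorem are proved in SI~\ref{si:diagonal}. A circuit has \emph{rotation depth} $L$ if its tunable gates form $L$ layers, each acting on distinct qubits, separated by arbitrary fixed blocks.

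\begin{theorem}[Informal]\label{thm:diagonal}
For every circuit of rotation depth $L$ and every non-identity Pauli observable,
\begin{equation}
\mDSE\le14L\cdot\mOSE,
\qquad
\mathcal M^{(\alpha)}\le2L\cdot\mathfrak M^{(0)}_{\rm ose}[O(\bx)]\quad\text{for almost every }\bx .
\end{equation}
If the fixed gates are Clifford gates and $t$ $T$ gates, then conversely $\mOSE\le\mDSE+t$.
\end{theorem}

The structured circuits on which Ref.~\cite{wdt} tests the diagonal have $L=1$. At bounded $L$, Theorem~\ref{thm:diagonal} gives such a diagonal for all fixed gates, up to a constant. The converse inequality confines every Clifford+$T$ circuit to the strip $\mOSE\le\mathcal M^{(1)}+t+\log9$. Together with Theorem~\ref{thm:topk}, it shows that a circuit with $\mathcal M^{(1)}=\mathcal O(\log N)$ can escape top-$K$ propagation at fixed accuracy in $\|\cdot\|_2$ only if it has superlogarithmically many $T$ gates.

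\section{Examples}\label{sec:examples}

We now test the hypotheses on exactly solvable circuits.

\smallskip
\noindent\textbf{The distribution of the angles.} Let $O=X^{\otimes d}$, with one rotation on each qubit. Then $H(\bar\Xi)=d$ and $\mOSE=(2-\log e)d\approx0.557d$. The constant $7$ in Theorem~\ref{thm:hyper} therefore cannot be lowered below $1.79$. If the angles are instead uniform on $\{0,\pi/2,\pi,3\pi/2\}$, all second moments of the coefficients are unchanged, but every instance has zero \OSE. So Theorem~\ref{thm:hyper} cannot be derived from the second-moment identities that are normally used for Pauli propagation.

\smallskip
\noindent\textbf{The slope of the diagonal.} Let $O=X^{\otimes m}$, and on each of the $m$ qubits apply $L$ rotations separated by Hadamard gates. Every \OSE{} is at most $m\log3$. A Pauli path fails to branch at a rotation only if it carries $Z$ there. The Hadamard gate then turns $Z$ into $X$, which branches at the next rotation. Every contributing mode thus has $\mathrm p_O(\bomega)=2^{-\|\bomega\|_0}\le2^{-mL/2}$. Hence $\mDSE\ge mL/2$ and $\mathcal M^{(1)}\ge mL/2-\log9$, and the factor $L$ is needed in both upper bounds of Theorem~\ref{thm:diagonal}. Idle qubits can be added to ensure $d\le N$.

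\smallskip
\noindent\textbf{The worst input.} Let a fixed gate map $Z_0$ to $\cos\gamma\,Z_0+\sin\gamma\,X_0X_1\cdots X_m$, and then evolve this operator through one rotation on each of the qubits $1,\dots,m$. The Shannon \OSE{} tends to zero as $\gamma\to0$, uniformly in $\bx$. For small $\gamma\neq0$, the input $\ket{+}\otimes(T\ket{+})^{\otimes m}$ gives $2^m$ modes of equal weight, so $\mathcal M^{(1)}\ge m$. Even at $L=1$, the Shannon \OSE{} does not bound the worst-input \DSE. One must average over inputs or use the order-zero \OSE, as Theorem~\ref{thm:diagonal} does.

\smallskip
\noindent\textbf{Static magic and shared angles.} Evolve $X^{\otimes m}$ through $T^{\otimes m}$ and then through its inverse, so that $t=2m$. The final \OSE{} is zero, but top-$K$ propagation retains squared norm at most $K2^{-m}$. Its budget must therefore be exponential in $t$. Replacing $T$ by $\RZ(x_j)$ on qubit $j$ gives a circuit with $t=0$ that uses each angle twice. The mean retained squared norm is then at most $K(1/2+1/\pi)^m$, so Theorem~\ref{thm:topk} also needs each angle to be used once.

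\section{Discussions}

We have shown that with independent continuous angles, sparsity at each setting implies sparsity of the whole family. This single fact yields both \OSE{} boundaries of the phase diagram of Ref.~\cite{wdt} for individual circuits. It also identifies a parameter on which each boundary depends: the unscreened $T$ count for the vertical line, and the rotation depth for the diagonal.

Several quantitative questions remain. Our polynomials have large degree, so they explain why top-$K$ propagation works without predicting the budgets used in practice. The optimal constant relating $H(\bar\Xi)$ to $\mOSE$ lies between $1.79$ and $7$. It would also be useful to know which forms of parameter sharing preserve Theorem~\ref{thm:hyper}. The echo in Sec.~\ref{sec:examples} defeats the simulator, but its Pauli strings do not wander.

\appendix
\renewcommand{\appendixname}{SI}

\section{Preliminary}\label{si:prelim}

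\subsection{Notation}

Logarithms are in base $2$, and $S$ is the von Neumann entropy. We set $s=1+\sqrt2$ and $\beta=s/2-1=0.2071\ldots$, and use the numerical facts
\begin{equation}\label{eq:numbers}
7\beta\ge s-1,\qquad12\beta\ge s .
\end{equation}
We identify an operator with its vector of Pauli coefficients in $\mathbb C^{4^N}$, so that $\|\cdot\|_2$ is the Euclidean norm. The largest modulus of a coefficient is $\|\cdot\|_\infty$, and the operator norm is $\|\cdot\|_{\rm op}$.

Gates are numbered in the order in which they act on the observable, which is the reverse of circuit order. A fixed gate acts on coefficient vectors by a real orthogonal matrix. Let $E_0$ and $E_1$ project a given qubit onto $\ket0$ and $\ket1$. A rotation $\RZ(x)=e^{-ixZ/2}$ of that qubit acts by
\begin{equation}\label{eq:R}
R(x)=\sum_{a=-1}^{1}e^{iax}\Pi_a,\qquad
\Pi_1A=E_0AE_1,\quad\Pi_{-1}A=E_1AE_0,\quad\Pi_0A=E_0AE_0+E_1AE_1 .
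\end{equation}
The $\Pi_a$ are mutually orthogonal projectors that sum to the identity.

To the coefficient vector $v$ at any stage of the circuit we attach the density matrix $\Gamma=\E\ket v\!\bra v$. A fixed gate conjugates $\Gamma$ by a unitary. The angle of a rotation is independent of all earlier ones, so a rotation replaces $\Gamma$ by
\begin{equation}\label{eq:pinch}
\Delta(\Gamma)=\E_x\,R(x)\Gamma R(x)^\dagger=\sum_a\Pi_a\Gamma\Pi_a .
\end{equation}
At the end of the circuit, the diagonal of $\Gamma$ is $\bar\Xi$.

\subsection{Known inequalities}

We use two published results.

\begin{proposition}[Wigner and Yanase~\cite{wy}; Lieb~\cite{lieb}]\label{prop:wy}
For every Hermitian matrix $B$, the function $\Gamma\mapsto\Tr(B\Gamma^{1/2}B\Gamma^{1/2})$ is concave on positive semidefinite matrices.
\end{proposition}

\begin{proposition}[Weissler~\cite{weissler}]\label{prop:weissler}
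For $p\ge2$, the Poisson multiplier $\hat g(m)\mapsto(p-1)^{-|m|/2}\hat g(m)$ is a contraction from $L^2$ to $L^p$ of the circle. Equivalently, every trigonometric polynomial $g(x)=\sum_m\hat g(m)e^{imx}$ satisfies
\begin{equation}
\big(\E_x|g(x)|^p\big)^{2/p}\le\sum_m(p-1)^{|m|}\,|\hat g(m)|^2 .
\end{equation}
\end{proposition}

We also use that, for a random variable $Y\ge0$ with $\E Y>0$ and for $p>1$,
\begin{equation}\label{eq:jensen}
\E[Y\log Y]\le\frac{\E Y}{p-1}\log\frac{\E Y^p}{\E Y}.
\end{equation}
This is Jensen's inequality for $\log Y^{p-1}$ under the probability measure with density $Y/\E Y$.

\subsection{Literature review}

Earlier work related to ours falls into three groups.

\smallskip
\noindent\textbf{Operator magic and sparse approximation.} Dowling, Kos and Turkeshi~\cite{dowling} introduced \OSE{} and derived from it a lower bound on the error of Pauli truncation. Reference~\cite{dowling2} extends that bound to noisy circuits, notes that it does not establish the converse, and tests top-$K$ propagation numerically. The closest positive results are due to Shao, Cheng and Liu~\cite{shao} and to Wang and Li~\cite{wangli}. They use \OSE{} of order $\alpha<1$ to bound the number of terms needed to approximate a given operator. Applying such a bound to a simulation requires control of the operator at every truncation. Theorem~\ref{thm:topk} removes this requirement for its class of circuits, and any bound on $e_k$, including theirs, can be inserted into it. The only earlier comparison of \OSE{} with \DSE{} that we know is the one in Ref.~\cite{wdt}.

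\smallskip
\noindent\textbf{Guarantees for classical simulation.} Average-case guarantees for truncating Pauli paths are known under noise~\cite{fontana,schuster}, under local scrambling~\cite{angrisani}, and on small patches of parameter space~\cite{lerch}. They control expectation values. We know of no earlier bound on the largest coefficient error of magnitude-based truncation in deep noiseless circuits. The decorrelation of distinct Pauli strings by random rotations, which we use in Lemma~\ref{lem:flat}, is standard in that literature~\cite{fontana,angrisani}. Schwarz and Van den Nest~\cite{schwarz} deduced simulability from sparsity of the output alone for circuits with a restricted layer structure, using a different algorithm. With quantum access to the evolved observable, its large coefficients can be found by the algorithm of Montanaro and Osborne~\cite{mo}.

\smallskip
\noindent\textbf{Hypercontractivity.} Quantum hypercontractive inequalities are known for tensor products of noise channels~\cite{mo,king}. Kane and Tao~\cite{kanetao} and Crmari\'c, Kova\v c and Shiraki~\cite{cks} proved sharp, dimension-free improvements of the Hausdorff--Young inequality for multilinear polynomials on the torus. In circuit terms, these describe state amplitudes after one layer of rotations, and the number $2-\log e$ in Sec.~\ref{sec:examples} comes from the same extremal example as their entropic constant. Theorem~\ref{thm:hyper} is an inequality of this kind that survives arbitrary unitaries between the rotations. The use of hypercontractivity to exclude outputs that are both unpredictable and reproducible goes back at least to Bogdanov and Mossel~\cite{bm}.

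\section{Hypercontractivity of Pauli coefficients---Proof of Theorem~\ref{thm:hyper}}\label{si:hyper}

In SI~\ref{si:hyper-main} we deduce the theorem from an inequality for a single rotation. That inequality is proved in SI~\ref{si:one}.

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:hyper}]
Let $U\in\mathsf{Arc}(N,d)$ have arbitrary fixed gates, and let $O$ be Hermitian with $\|O\|_2=1$.
\begin{itemize}
\item[(i)] For every Pauli string $P$, $\E\,\Xi_P^{s}\le\bar\Xi_P^{\,1+\beta}$.
\item[(ii)] $\mOSE\le H(\bar\Xi)\le7\,\mOSE$.
\item[(iii)] For every integer $k\ge1$ and $0<\epsilon\le1$, the set $\mathcal D=\{P:\bar\Xi_P\ge\epsilon^{12}k^{-7}\}$ has at most $k^7\epsilon^{-12}$ elements and satisfies $\sum_{P\notin\mathcal D}\bar\Xi_P\le e_k+\epsilon$.
\end{itemize}
\end{theorem-non}

\subsection{From one rotation to the whole circuit}\label{si:hyper-main}

\begin{lemma}[One rotation]\label{lem:one}
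Let $\Gamma$ be positive semidefinite, let $y$ be a vector, and put $g(x)=\braket{y|R(x)\Gamma^{1/2}R(x)^\dagger|y}$. Then
\begin{equation}
\big(\E_x\,g(x)^s\big)^{1/s}\le\braket{y|\Delta(\Gamma)^{1/2}|y}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
We prove the three statements in turn.

\smallskip
\noindent\underline{(i) The moment inequality}. We show by induction over the gates that, at every stage and for every vector $y$,
\begin{equation}\label{eq:induction}
\E\,|\braket{y|v}|^{2s}\le\braket{y|\Gamma^{1/2}|y}^s .
\end{equation}
Initially $v$ is a deterministic unit vector. Then $\Gamma^{1/2}=\ket v\!\bra v$, and equality holds. For a fixed gate with matrix $M$, apply the hypothesis to $M^\dagger y$. For a rotation, fix its angle $x$ and apply the hypothesis to $R(x)^\dagger y$. The average of $|\braket{y|R(x)|v}|^{2s}$ over the earlier angles is then at most $g(x)^s$. Averaging over $x$ and using Lemma~\ref{lem:one} gives Eq.~\eqref{eq:induction} with $\Delta(\Gamma)$, which is the new density matrix by Eq.~\eqref{eq:pinch}.

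At the end of the circuit, let $y$ be the basis vector of $P$. The Cauchy--Schwarz inequality gives $\braket{y|\Gamma^{1/2}|y}\le\braket{y|\Gamma|y}^{1/2}=\bar\Xi_P^{1/2}$. Since $s/2=1+\beta$, this proves (i).

\smallskip
\noindent\underline{(ii) The entropies}. The first inequality is concavity of $H$. For the second, Eq.~\eqref{eq:jensen} and (i) give
\begin{equation}
\E[\Xi_P\log\Xi_P]\le\frac{\beta}{s-1}\,\bar\Xi_P\log\bar\Xi_P .
\end{equation}
Summing over $P$ yields $\mOSE\ge\frac{\beta}{s-1}H(\bar\Xi)\ge H(\bar\Xi)/7$, by Eq.~\eqref{eq:numbers}.

\smallskip
\noindent\underline{(iii) The fixed list}. Put $\theta=\epsilon^{12}k^{-7}$. The bound $|\mathcal D|\le1/\theta$ holds because $\bar\Xi$ is a probability distribution. Let $\mathcal A(\bx)$ attain the minimum in Eq.~\eqref{eq:ose}. By the inequalities of H\"older and Jensen, followed by (i),
\begin{equation}
\E\sum_{P\in\mathcal A(\bx)\setminus\mathcal D}\Xi_P
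\le\Big(k^{s-1}\sum_{P\notin\mathcal D}\E\,\Xi_P^s\Big)^{1/s}
\le\big(k^{s-1}\theta^{\beta}\big)^{1/s}\le\epsilon ,
\end{equation}
where the last step uses Eq.~\eqref{eq:numbers}. The remaining strings outside $\mathcal D$ lie outside $\mathcal A(\bx)$, so their mean total weight is at most $e_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{si:one}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
The idea is to show that $g$ is a smoothed version of a function of small $L^2$ norm, although no noise acts on it. By continuity we may assume that $\Gamma$ is positive definite, and we may take $y\ne0$. Put $y_a=\Pi_ay$, and omit all indices with $y_a=0$. Define
\begin{equation}
c_{ab}=\braket{y_a|\Gamma^{1/2}|y_b},\qquad w_a=\braket{y_a|\Delta(\Gamma)^{1/2}|y_a}>0 .
\end{equation}
The matrix $\Delta(\Gamma)^{1/2}$ commutes with each $\Pi_a$, so $\braket{y|\Delta(\Gamma)^{1/2}|y}=\sum_aw_a$. We rescale $y$ so that this sum is $1$. It remains to prove $\E_x\,g^s\le1$, where $g(x)=\sum_{a,b}e^{i(a-b)x}c_{ab}$.

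\smallskip
\noindent\underline{A weighted bound on the $c_{ab}$}. Let
\begin{equation}
B=\sum_a\frac{\ket{y_a}\!\bra{y_a}}{\sqrt{w_a}},\qquad F(\Gamma')=\Tr\big(B\,\Gamma'^{1/2}B\,\Gamma'^{1/2}\big).
\end{equation}
Since $B$ commutes with $R(x)$, we have $F(R(x)\Gamma R(x)^\dagger)=F(\Gamma)$ for every $x$. Proposition~\ref{prop:wy} and Eq.~\eqref{eq:pinch} then give $F(\Gamma)\le F(\Delta(\Gamma))$. Written out, this is
\begin{equation}\label{eq:weighted}
\sum_{a,b}\frac{|c_{ab}|^2}{\sqrt{w_aw_b}}\le\sum_a\frac{w_a^2}{w_a}=1 .
\end{equation}

\smallskip
\noindent\underline{Decay of the Fourier coefficients}. We have $\hat g(m)=\sum_{a-b=m}c_{ab}$, which vanishes for $|m|>2$. By the Cauchy--Schwarz inequality,
\begin{equation}
|\hat g(m)|^2\le\lambda_m\sum_{a-b=m}\frac{|c_{ab}|^2}{\sqrt{w_aw_b}},\qquad\lambda_m=\sum_{a-b=m}\sqrt{w_aw_b}.
\end{equation}
Setting $w_a=0$ for omitted indices, we find $\lambda_0=1$ and
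\begin{equation}
\lambda_{\pm1}=\sqrt{w_0}\,(\sqrt{w_1}+\sqrt{w_{-1}})\le\sqrt{2w_0(1-w_0)}\le\frac1{\sqrt2},
\qquad
\lambda_{\pm2}=\sqrt{w_1w_{-1}}\le\frac12 .
\end{equation}
As $s-1=\sqrt2$, this says $\lambda_m\le(s-1)^{-|m|}$. Equation~\eqref{eq:weighted} now gives $\sum_m(s-1)^{|m|}|\hat g(m)|^2\le1$, and Proposition~\ref{prop:weissler} gives $\E_x\,g^s\le1$.
\end{proof}

\noindent\underline{Remark}. The proof uses only that the generator of $R(x)$ has three consecutive integer eigenvalues. On state vectors, $\RZ(x)$ has two, up to a global phase. Then $\lambda_{\pm1}\le1/2$, and the same proof works with $s=3$. Every computational-basis output probability $p(\bx)$ of a circuit in $\mathsf{Arc}(N,d)$ with a pure input therefore satisfies $\E\,p^3\le(\E\,p)^{3/2}$.

\section{Guarantee for top-\texorpdfstring{$K$}{K} propagation---Proof of Theorem~\ref{thm:topk}}\label{si:topk}

We first specify the algorithm. We prove the theorem in SI~\ref{si:topk-main}, using a second-moment lemma that is proved in SI~\ref{si:flat}.

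The circuit is a sequence of $G$ \emph{steps}. A step is an elementary Clifford gate, a tunable $\RZ$, a $T$ gate, or a screened gate together with its rotations. Let $t$ be the number of $T$ steps, and let $M_1,\dots,M_G$ be the orthogonal matrices of the steps. The map $\Top_K$ keeps the $K$ entries of largest modulus, with ties broken by a fixed order of the strings. Starting from the coefficient vector $\tilde v_0$ of $O$, the algorithm computes
\begin{equation}
\tilde v_j=\Top_K(M_j\tilde v_{j-1}),\qquad\tilde v=\tilde v_G,\qquad\hat v=\Top_k(\tilde v).
\end{equation}
Each step maps a string to at most $16$ strings. If $O$ has at most $K$ terms, the cost is $\mathcal O(GNK\log(2K))$ elementary operations.

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:topk}]
Let $O$ be Hermitian with $\|O\|_2=1$, and let $K\ge2^t$.
\begin{itemize}
\item[(i)] $\big(\E\|v-\tilde v\|_\infty^2\big)^{1/2}\le G\,(2^t/K)^{1/24}$.
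\item[(ii)] If $k\ge2$, $0<\epsilon\le1$ and $K\ge2^t(5G\sqrt k/\epsilon)^{24}$, then
\begin{equation}
\E\|v-\hat v\|_2^2\le e_k+\epsilon\le\frac{\mOSE}{\log k}+\epsilon .
\end{equation}
\item[(iii)] Let $\mathsf R_z=\E\,|f_z(\bx)-\sum_P\hat v_P(\bx)\braket{z|P|z}|^2$ be the risk for the basis input $z$. Then $\E_z\mathsf R_z\le\E\|v-\hat v\|_2^2$. If all fixed gates are Clifford and $O$ is a Pauli string, then $\mathsf R_z$ does not depend on $z$.
\end{itemize}
\end{theorem-non}

\subsection{Discarded terms do not refocus}\label{si:topk-main}

The next lemma says that a vector with small entries keeps each entry small on average. Theorem~\ref{thm:hyper} will upgrade this to all entries at once.

\begin{lemma}\label{lem:flat}
Let $W=M_G\cdots M_{j+1}$, and let $r$ be a fixed real vector. Then $\E\,(Wr)_P^2\le2^t\|r\|_\infty^2$ for every $P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
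\noindent\underline{(i) The largest coefficient error}. Let $r_j=M_j\tilde v_{j-1}-\tilde v_j$ be the part discarded at step $j$. Telescoping gives
\begin{equation}\label{eq:telescope}
v-\tilde v=\sum_{j=1}^Gu_j,\qquad u_j=M_G\cdots M_{j+1}r_j .
\end{equation}
Truncation does not increase the norm, so $\|r_j\|_2\le1$. A discarded entry is no larger than any of the $K$ retained ones, so $\|r_j\|_\infty^2\le1/K$.

Condition on the angles of steps $1,\dots,j$, and write $\E'$ for the average over the others. The vector $r_j$ is now fixed, and the remaining steps form a circuit with independent uniform angles. If $r_j\neq0$, apply Theorem~\ref{thm:hyper}(i) to this circuit and the observable $r_j/\|r_j\|_2$. This gives
\begin{equation}
\E'|u_{j,P}|^{2s}\le\|r_j\|_2^{s}\,\big(\E'u_{j,P}^2\big)^{1+\beta}\le(2^t/K)^{\beta}\,\E'u_{j,P}^2 ,
\end{equation}
where the second inequality uses Lemma~\ref{lem:flat}. The bound is trivial if $r_j=0$. Summing over $P$ and using $\|u_j\|_2\le1$, we obtain
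\begin{equation}
\E\|u_j\|_\infty^{2s}\le(2^t/K)^\beta .
\end{equation}
Hence $(\E\|u_j\|_\infty^2)^{1/2}\le(2^t/K)^{\beta/(2s)}\le(2^t/K)^{1/24}$, by Eq.~\eqref{eq:numbers}. The triangle inequality in Eq.~\eqref{eq:telescope} proves (i).

\smallskip
\noindent\underline{(ii) Comparison with the best sparse approximation}. Fix $\bx$ and put $\eta=\|v-\tilde v\|_\infty$. Let $\mathcal A$ and $\mathcal B$ index the $k$ largest entries of $v$ and $\tilde v$, and let a subscript denote restriction to an index set. Then
\begin{equation}
\|v_{\mathcal B}\|_2\ge\|\tilde v_{\mathcal B}\|_2-\sqrt k\,\eta\ge\|\tilde v_{\mathcal A}\|_2-\sqrt k\,\eta\ge\|v_{\mathcal A}\|_2-2\sqrt k\,\eta .
\end{equation}
Since $\|v_{\mathcal B}\|_2\le\|v_{\mathcal A}\|_2\le1$, it follows that $\|v_{\mathcal A}\|_2^2-\|v_{\mathcal B}\|_2^2\le4\sqrt k\,\eta$. Therefore
\begin{equation}
\|v-\hat v\|_2^2=1-\|v_{\mathcal B}\|_2^2+\|(v-\tilde v)_{\mathcal B}\|_2^2
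\le1-\|v_{\mathcal A}\|_2^2+4\sqrt k\,\eta+k\eta^2 .
\end{equation}
By (i), $\E\eta^2\le\epsilon^2/(25k)$. The average of the right-hand side is thus at most $e_k+4\epsilon/5+\epsilon^2/25\le e_k+\epsilon$. Finally, every string outside $\mathcal A$ has weight at most $1/k$. So $H(\Xi(\bx))\ge(1-\|v_{\mathcal A}\|_2^2)\log k$, and $e_k\le\mOSE/\log k$.

\smallskip
\noindent\underline{(iii) The prediction risk}. The first claim follows from $\E_z|\braket{z|A|z}|^2\le\|A\|_2^2$. For the second, let $\Sigma_Q$ be the diagonal sign matrix that represents conjugation by a Pauli string $Q$. It commutes with truncation. It passes through a Clifford gate by changing $Q$, and through a rotation by at most changing the sign of the angle. It multiplies the initial Pauli string by $\pm1$. Hence, for $Q=X^{z_1}\otimes\cdots\otimes X^{z_N}$,
\begin{equation}
\Sigma_Q\,(v-\hat v)(\bx)=\pm(v-\hat v)(\bx'),
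\end{equation}
where $\bx'$ is obtained from $\bx$ by a fixed pattern of sign changes. The vector $\bx'$ is again uniform, so $\mathsf R_z=\mathsf R_{0^N}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{si:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We have $\E\,(Wr)_P^2=\braket{r|C|r}$ with $C=\E\,W^{\top}\ket P\!\bra PW$. It suffices to find a nonnegative diagonal matrix $D$ with $C\preceq D$ and $\Tr D\le2^t$, because then $\braket{r|C|r}\le\|r\|_\infty^2\Tr D$.

By independence, $C$ is obtained from $\ket P\!\bra P$ by applying the maps $A\mapsto\E\,M_i^\top AM_i$ for $i=G,\dots,j+1$. These maps preserve the trace and the order $\preceq$. We check their effect on a nonnegative diagonal matrix.

\smallskip
\noindent\underline{Clifford and tunable steps}. A Clifford gate permutes the diagonal entries. A tunable rotation fixes some strings and rotates the others in disjoint pairs. On such a pair, it maps $\mathrm{diag}(a,b)$ to $\frac{a+b}2I$. In both cases the result is diagonal.

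\smallskip
\noindent\underline{Screened steps}. The step acts on at most two qubits, so entry $(Q,Q')$ of the result vanishes unless $Q$ and $Q'$ agree on all other qubits. The transpose applies the gates in circuit order, and so ends with $V=\RX(x')\RZ(x)$ on each qubit of the step. Up to a phase,
\begin{equation}
XV=\RX(x'+\pi)\RZ(x),\qquad ZV=\RX(-x')\RZ(x+\pi),
\end{equation}
and both have the same distribution as $V$. The result is therefore invariant under conjugation by $\Sigma_X$ and $\Sigma_Z$ on each of these qubits. Entry $(Q,Q')$ then vanishes unless $Q$ and $Q'$ agree on these qubits too, so the result is diagonal.

\smallskip
\noindent\underline{$T$ steps}. On each rotated pair, $\mathrm{diag}(a,b)$ becomes a matrix with eigenvalues $a$ and $b$, which is at most $(a+b)I$. The result is thus dominated by a diagonal matrix of at most twice the trace.

\smallskip
Starting from trace $1$ and applying these bounds in order gives the required $D$.
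\end{proof}

\section{The diagonal boundary---Proofs of Theorem~\ref{thm:diagonal} and Lemma~\ref{lem:meaning}}\label{si:diagonal}

In SI~\ref{si:diag-main} we prove the theorem by comparing each rotation layer with the matrix $\Gamma$. The lemma on a single layer is proved in SI~\ref{si:layer}, and Lemma~\ref{lem:meaning} in SI~\ref{si:meaning}.

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:diagonal}]
Let $O$ be a real combination of $q$ Pauli strings with $\|O\|_2=1$. Let $U\in\mathsf{Arc}(N,d)$ have rotation depth $L$ and arbitrary fixed gates.
\begin{itemize}
\item[(i)] $\mDSE\le L\,(14\,\mOSE+\log q)$.
\item[(ii)] $\mathcal M^{(\alpha)}\le2L\,\mathfrak M^{(0)}_{\rm ose}[O(\bx)]$ for every $\alpha\ge0$ and almost every $\bx$.
\item[(iii)] If the fixed gates are Clifford gates and $t$ $T$ gates, then $\mOSE\le\mDSE+t+\log q$.
\end{itemize}
\end{theorem-non}

\subsection{Summing over the rotation layers}\label{si:diag-main}

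Consider one layer, and let $J$ index its angles. Let $\Gamma_J$ be the density matrix just after the layer, and $\Gamma$ the final one. The rotations of the layer act on distinct qubits, so their projectors in Eq.~\eqref{eq:R} commute. For $\bkappa\in\{0,\pm1\}^J$ put
\begin{equation}
\Pi_{\bkappa}=\prod_{j\in J}\Pi^{(j)}_{\kappa_j},\qquad\mu(\bkappa)=\Tr(\Pi_{\bkappa}\Gamma_J).
\end{equation}
By Eq.~\eqref{eq:pinch}, $\Gamma_J$ is block diagonal with respect to the $\Pi_{\bkappa}$, and $\mu$ is the distribution of its block traces.

\begin{lemma}[One layer]\label{lem:layer}
\textnormal{(a)} For $\bomega\sim\mathrm p_O$, the support of $\bomega_J$ has the same distribution as the support of $\bkappa\sim\mu$.
\textnormal{(b)} Every operator $A$ satisfies $\|\Pi_{\bkappa}A\|_2^2\le2^{-\|\bkappa\|_0}\|A\|_{\rm op}^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diagonal}]
We use twice that an operator $A$ with at most $n$ Pauli terms satisfies $\|A\|_{\rm op}^2\le n\|A\|_2^2$, by the triangle and Cauchy--Schwarz inequalities.

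\smallskip
\noindent\underline{(i) Shannon entropies}. The evolved observable has squared operator norm at most $q$ at every stage. Lemma~\ref{lem:layer}(b) thus gives $\mu(\bkappa)\le q\,2^{-\|\bkappa\|_0}$, and so $\E_\mu\|\bkappa\|_0\le H(\mu)+\log q$. The vector $\bomega_J$ is determined by its support and one sign for each element of the support. Lemma~\ref{lem:layer}(a) therefore gives
\begin{equation}\label{eq:onelayer}
H(\bomega_J)\le H(\mu)+\E_\mu\|\bkappa\|_0\le2H(\mu)+\log q .
\end{equation}
Next,
\begin{equation}\label{eq:chain}
H(\mu)\le S(\Gamma_J)\le S(\Gamma)\le H(\bar\Xi)\le7\,\mOSE .
\end{equation}
The first inequality holds because $\Gamma_J$ is block diagonal. The second holds because $\Gamma$ is a mixture of unitary conjugates of $\Gamma_J$. The third holds because $\bar\Xi$ is the diagonal of $\Gamma$, and the last is Theorem~\ref{thm:hyper}(ii). Subadditivity of entropy over the $L$ layers, with Eqs.~\eqref{eq:onelayer} and~\eqref{eq:chain}, proves (i).

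\smallskip
\noindent\underline{(ii) Counting modes}. Let $n$ be the number of strings with $\bar\Xi_P>0$. A nonzero trigonometric polynomial vanishes only on a null set, so $\mathfrak M^{(0)}_{\rm ose}[O(\bx)]=\log n$ for almost every $\bx$.

The range $\mathcal V$ of $\Gamma_J$ is the complex span of the operators that occur just after the layer. Setting all later angles to zero shows that one unitary conjugation maps $\mathcal V$ into the span of these $n$ strings. Hence $\dim\mathcal V\le n$, and $\|A\|_{\rm op}^2\le n\|A\|_2^2$ for all $A\in\mathcal V$.

If $\mu(\bkappa)>0$, block diagonality provides a nonzero $A\in\mathcal V$ with $\Pi_{\bkappa}A=A$. These operators are orthogonal for distinct $\bkappa$, so there are at most $n$ such $\bkappa$. For each of them, Lemma~\ref{lem:layer}(b) gives $\|A\|_2^2\le2^{-\|\bkappa\|_0}n\|A\|_2^2$, that is, $2^{\|\bkappa\|_0}\le n$. By Lemma~\ref{lem:layer}(a), $\bomega_J$ takes at most $n^2$ values under $\mathrm p_O$. So at most $n^{2L}$ of the operators $Q_{\bomega}$ are nonzero. The mode distribution of every input is supported on these modes, which proves (ii).

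\smallskip
\noindent\underline{(iii) The converse}. In the Pauli basis, $R(x)=D_0+\cos x\,D_1+\sin x\,D_{-1}$, where each $D_a$ maps a string to a signed string or to zero. The operator $Q_{\bomega}$ is obtained by replacing rotation $j$ with $D_{\omega_j}$. A $T$ gate at most doubles the number of terms, so $Q_{\bomega}$ has at most $q2^t$ terms. The orthogonality relation $\E\,\Phi_{\bomega}\Phi_{\bomega'}=2^{-\|\bomega\|_0}\delta_{\bomega\bomega'}$ gives
\begin{equation}
\bar\Xi_P=\sum_{\bomega:\,Q_{\bomega}\ne0}\mathrm p_O(\bomega)\,\frac{(Q_{\bomega})_P^2}{\|Q_{\bomega}\|_2^2}.
\end{equation}
Thus $\bar\Xi$ is a mixture, with weights $\mathrm p_O$, of distributions on at most $q2^t$ points. Therefore $\mOSE\le H(\bar\Xi)\le H(\mathrm p_O)+t+\log q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}\label{si:layer}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
(a) Fix $I\subseteq J$, and let $\E_I$ average over the angles in $I$. This average deletes from Eq.~\eqref{eq:expansions} exactly the modes with $\bomega_I\ne0$. By orthogonality,
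\begin{equation}
\Pr_{\mathrm p_O}[\bomega_I=0]=\E\,\|\E_I\,v\|_2^2 .
\end{equation}
The gates after the layer are isometries that do not depend on these angles. We may therefore replace $v$ by the vector $v_J$ just after the layer. By Eq.~\eqref{eq:R}, $\E_I\,v_J=\prod_{j\in I}\Pi_0^{(j)}v_J$. The right-hand side thus equals $\Pr_\mu[\bkappa_I=0]$. By inclusion--exclusion, these probabilities determine the distribution of the support.

(b) Each map in Eq.~\eqref{eq:R} is a contraction in operator norm. The range of the matrix $\Pi_{\bkappa}A$ has $\|\bkappa\|_0$ qubits in fixed basis states, so its rank is at most $2^{N-\|\bkappa\|_0}$. The claim follows from $\|A'\|_2^2\le2^{-N}\,\mathrm{rank}(A')\,\|A'\|_{\rm op}^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:meaning}}\label{si:meaning}

\begin{proof}[Proof of Lemma~\ref{lem:meaning}]
For a nonnegative vector $Y$ with sum $|Y|$, put $\Psi(Y)=\sum_{\bomega}Y_{\bomega}\log(|Y|/Y_{\bomega})=|Y|\,H(Y/|Y|)$. This function is concave. It is also nondecreasing in each coordinate, since its partial derivatives are $\log(|Y|/Y_{\bomega})\ge0$.

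\smallskip
\noindent\underline{Basis inputs}. Take $Y_{\bomega}=2^{-\|\bomega\|_0}\braket{z|Q_{\bomega}|z}^2$. Then $\Psi(Y)=\nu_z\mathcal S_z^{(1)}$ and $\E_zY_{\bomega}\le\mathrm p_O(\bomega)$. Concavity and monotonicity give $\E_z\Psi(Y)\le\Psi(\mathrm p_O)=\mDSE$.

\smallskip
\noindent\underline{Haar inputs}. Let $\phi$ be a standard complex Gaussian vector, and take $Y_{\bomega}=2^{-N-\|\bomega\|_0}\braket{\phi|Q_{\bomega}|\phi}^2$. Each $Q_{\bomega}$ is Hermitian and traceless. If its eigenvalues are $\ell_i$, then $\braket{\phi|Q_{\bomega}|\phi}=\sum_i\ell_i(\xi_i-1)$ with independent standard exponential variables $\xi_i$. Its second moment is $\sum_i\ell_i^2$, and its fourth moment is $3(\sum_i\ell_i^2)^2+6\sum_i\ell_i^4$. Hence
\begin{equation}
\E_\phi Y_{\bomega}=\mathrm p_O(\bomega),\qquad\E_\phi Y_{\bomega}^2\le9\,\mathrm p_O(\bomega)^2,\qquad\E_\phi|Y|=1 .
\end{equation}
The direction $\psi$ of $\phi$ is Haar distributed and independent of its length, and $|Y|=2^{-N}\|\phi\|^4\nu_\psi$. It follows that $\E_\phi\Psi(Y)=\E_\psi[\nu_\psi\mathcal S_\psi^{(1)}]/\E_\psi\nu_\psi$. Concavity bounds this quantity by $\mDSE$. For the lower bound, convexity gives $\E_\phi[|Y|\log|Y|]\ge0$. Equation~\eqref{eq:jensen} with $p=2$ then gives
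\begin{equation}
\E_\phi\Psi(Y)\ge-\sum_{\bomega}\E_\phi[Y_{\bomega}\log Y_{\bomega}]
\ge-\sum_{\bomega}\mathrm p_O(\bomega)\log\big(9\,\mathrm p_O(\bomega)\big)=\mDSE-\log9 .
\end{equation}
Finally, a weighted average of the entropies $\mathcal S_\psi^{(1)}$ is at most their supremum $\mathcal M^{(1)}$.
\end{proof}

\end{document}
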